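\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\LPc}{\mathsf{LP}_{\mathsf c}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Co-flow Configuration LP Has Integrality Gap\\
$2-(\pi/2+o(1))/\ln m$ on Concurrent Open Shops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A co-flow is a set of transfers between $m$ input ports and $m$ output ports, and it completes when its last transfer does. For total weighted completion time, Im and Purohit introduced a configuration LP and rounded it to a continuous schedule at a loss of a factor 2. We study how much of this factor can be saved.

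For diagonal co-flows, that is, for preemptive concurrent open shop, we show that the integrality gap of their LP is
\[
2-\frac{\pi/2+o(1)}{\ln m}.
\]
The lower bound is an instance with unit weights and no release times. The upper bound is a randomized polynomial-time rounding that perturbs deadlines by Rayleigh variables. It allows weights and release times, and it remains valid when $m$ is replaced by the largest number of machines used by one job.

For arbitrary co-flows in the continuous model, we show that the gap is $2-\Theta(1/\log m)$. There our instance is optimal up to the constant in the second term.
\end{abstract}

\section{Introduction}

A stage of a parallel computation often cannot begin until a whole collection of data transfers has finished. Co-flow scheduling \cite{CS} treats such a collection as one job. A job asks for $d^j_{io}$ packets to be sent from each input port $i$ to each output port $o$, a port handles one packet per unit of time, and the aim is to minimize the total weighted completion time. If $d^j_{io}=0$ whenever $i\ne o$, the instance is \emph{diagonal}. Each pair $(i,i)$ then acts as a machine, and the problem becomes preemptive concurrent open shop.

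Im and Purohit \cite{IP} proposed a configuration LP, in which every job chooses a distribution over complete schedules of its own. They rounded it in two steps. The first stretches the LP solution into a continuous schedule and loses a factor 2. The second was meant to make this schedule integral for free, and the authors have since pointed out that it is wrong. The first step is unaffected. On diagonal instances it is all that is needed, because earliest-deadline-first can take the place of the second.

No constant below 2 is achievable in polynomial time unless $\mathrm P=\mathrm{NP}$, even on diagonal instances \cite{BK,SS}. However, this statement concerns an unbounded number of ports. It does not say how much can be saved on $m$ ports, or when each job touches few of them. The question is a natural one for the configuration LP, which is exact on a single job. The time-indexed LP that replaced it in later work \cite{IMPP} charges only $(d+1)/2$ for one flow of $d$ packets, so its gap tends to 2 already for $m=1$.

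\subsection{Our Results}

Let $\LP$ be the value of the configuration LP, and let $\LPc\le\LP$ be its value when configurations may be continuous schedules. Our main result is an example that limits every rounding of these programs.

\begin{theorem}\label{thm:gap}
For every large $m$ there is a diagonal instance on $m$ machines, with unit weights and no release times, in which every schedule, integral or continuous, costs at least
\[
\Big(2-\frac{\pi/2+o(1)}{\ln m}\Big)\LP .
\]
\end{theorem}

The constant $\pi/2$ is exact.

\begin{theorem}\label{thm:round}
Consider diagonal instances with weights and release times in which each job uses at most $k$ machines. For large $k$, a randomized polynomial-time algorithm finds an integral schedule of expected cost at most
\[
\Big(2-\frac{\pi/2-o(1)}{\ln k}\Big)\LPc ,
\]
where the $o(1)$ term depends only on $k$. If there are no release times, the schedule is non-preemptive.
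\end{theorem}

\begin{corollary}
On diagonal instances with $m$ machines, the configuration LP has integrality gap $2-(\pi/2+o(1))/\ln m$. The same holds if $m$ bounds only the number of machines per job.
\end{corollary}

The proof of Theorem~\ref{thm:round} uses only the classical completion-time LP. That LP therefore has the same gap up to $o(1/\log m)$, and in the worst case configurations add nothing to it at this order.

\medskip\noindent\emph{General Co-flows.}
Say that a job has \emph{parallelism} at most $k$ if its total demand is at most $k$ times its largest demand at one port. This holds whenever the job uses at most $k$ input ports.

\begin{theorem}\label{thm:switch}
There is an absolute constant $c>0$ with the following property. Given co-flows of parallelism at most $k$, where $k\ge2$, with weights and release times, one can find in expected polynomial time a continuous schedule of cost at most $(2-c/\ln k)\LPc$.
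\end{theorem}

Together with Theorem~\ref{thm:gap}, this shows that the worst ratio of the best continuous schedule to $\LPc$ is $2-\Theta(1/\log m)$. Our constant $c$ is very small, and we do not know whether $\pi/2$ is also the right constant here. For integral schedules of general co-flows we obtain the bound only with an additive term (Corollary~\ref{cor:slots}).

\subsection{Our Techniques}

\paragraph{Previous Approaches.}
Lower bounds for concurrent open shop come from hypergraphs \cite{GKP,MQSSU,BK,SS}. Jobs are vertices, machines are hyperedges, and the jobs that finish early form an independent set. We keep this encoding. On the algorithmic side, a job with LP completion time $M$ can be given the deadline $2M$ \cite{HSSW,CH,GKP,LLP}, or the whole LP solution can be stretched by a random factor \cite{SchSk,QS,IP}.

\paragraph{Our Approach.}
Two effects compete. Suppose that a machine has tasks of sizes $p_1,\dots,p_q$ with sum 1. The LP pays about $\frac12+\frac12\sum p_i^2$ per job, so a bad instance wants many small tasks. Now suppose that the $i$th task belongs to a random job from a class of which a fraction $\gamma_i$ finishes early. The machine forbids this with probability $\prod\gamma_i$. With only $m$ machines we need $\sum\ln(1/\gamma_i)\le\ln m$, so a bad instance also wants few tasks. The best compromise makes $p_i$ proportional to $\sqrt{\ln(1/\gamma_i)}$.

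Our instance has many classes of jobs whose time scales differ slightly. At a typical moment these classes are at different stages of completion, so a single machine can test all fractions $\gamma\in(0,1)$ at once. The constant comes from
\[
\int_0^1\sqrt{\ln(1/\gamma)}\,d\gamma=\sqrt\pi/2 .
\]
The rounding is dual to this construction. It moves each deadline $2M$ by an independent, suitably shifted multiple of $\sqrt{\ln(1/\gamma)}$, with $\gamma$ uniform.

For general co-flows, deadlines cannot be checked one port at a time. Following \cite{IP}, we certify them by a witness schedule. We speed up half of the jobs and slow down the others, which later recover part of their loss in the capacity that the fast jobs have vacated.

\subsection{Other Related Work}

For concurrent open shop with $n$ jobs and no release times, Mastrolilli et al.\ \cite{MQSSU} give the ratio $2-2/(n+1)$ and show that the gaps of the standard LPs tend to 2. There is an approximation scheme when $m$ is fixed \cite{CNN}. The factor 2 for continuous co-flow schedules extends to general networks \cite{CKPYY}. For integral schedules, Rohwedder and Schnaars \cite{RS} improved the ratio 4 of \cite{AKPY} to $3.415$. Cherniavskii et al.\ \cite{CFK} reached $2.77$, and $3.17$ with release times. A second-order term with an exact constant is also known for vertex cover in graphs of bounded degree \cite{Hal,AKS}.

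\section{Problem Definition and Notation}

Job $j$ has a weight $w_j$, an integer release time $r_j$, and a set of \emph{flows}. A flow $e$ joins an input port to an output port and has a positive integer demand $d_e$. We write $d(S)$ for the total demand of a set of flows.

A \emph{continuous schedule} gives each flow a rate at every time after its release, so that the rates at each port sum to at most one. An \emph{integral schedule} sends a matching of whole packets in each unit slot. The completion time $C_j$ is the first time at which all demands of $j$ have been served, and the cost is $\sum_jw_jC_j$.

In a diagonal instance we call a flow a \emph{task}. When a machine is fixed, $p_j$ is the size of the task of $j$ on it. For a set $S$ of jobs we put $p(S)=\sum_{j\in S}p_j$ and $r(S)=\min_{j\in S}r_j$. Finally, $z_+=\max(z,0)$. Auxiliary parameters are local to the section that defines them.

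\section{Linear Programming}\label{sec:lp}

A \emph{configuration} of job $j$ is an integral schedule of $j$ alone. A solution of the configuration LP \cite{IP} gives every job a distribution over its configurations, such that the expected total rate at each port is at most one at all times. Its value is $\sum_jw_jM_j$, where $M_j$ is the expected completion time of $j$. The optimum is $\LP$. If we allow finitely supported distributions over continuous schedules of $j$, the infimum is $\LPc$. It is a lower bound on the cost of every schedule.

Fix a solution of either kind. Let $d_ex_e(t)$ be the expected rate of flow $e$ of job $j$. Then $x_e$ is a probability density on $[r_j,\infty)$. Its mean $b_e=\int tx_e(t)\,dt$ is the mean busy time of $e$ \cite{GQSSW}. We have
\begin{align}
\sum_{e\text{ at }i}d_ex_e(t)&\le1&&\text{for each port $i$ and time $t$},\label{eq:cap}\\
\sum_{e\in S}d_e(M_j-b_e)&\ge d(S)^2/2&&\text{for each set $S$ of flows of $j$ at one port}.\label{eq:own}
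\end{align}
To see \eqref{eq:own}, note that $d(S)$ units of work, done at rate at most one before time $C$, have average time at most $C-d(S)/2$. Apply this to each configuration and take expectations.

In the same way, \eqref{eq:cap} shows that flows $S$ at one port, all released at time $r$ or later, satisfy $\sum_{e\in S}d_eb_e\ge r\,d(S)+d(S)^2/2$. Add \eqref{eq:own} for the single flows. For a diagonal instance this gives, for each machine and each nonempty set $S$ of jobs on it,
\begin{equation}\label{eq:ct}
\sum_{j\in S}2p_jM_j\ \ge\ \big(2r(S)+p(S)\big)\,p(S)+\sum_{j\in S}p_j^2 .
\end{equation}
These are the inequalities of the completion-time LP. They can be separated in polynomial time \cite{Que,HSSW}. Hence we can compute numbers $M_j$ that satisfy \eqref{eq:ct} and have $\sum_jw_jM_j\le\LPc$.

\section{The Gap Instance}

In this section we prove Theorem~\ref{thm:gap}. Let $K$ be a large integer and let $L=\ln K$. The instance will have at most $e^{K+O(L^3)}$ machines. We measure time so that a slot has length $K^{-4}$.

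\subsection{Construction}

\paragraph{Jobs.}
Let $H=\lfloor K^2/L\rfloor$ and $\omega=H/K^2$. The \emph{scales} are the numbers $1+h/K^2$ for $h=1,\dots,H$. There are $K^8$ jobs of each scale, and $n=HK^8$ jobs in all. For every $z$, the fraction of scales that are at most $z$ is at most $(z-1)_+/\omega$.

\paragraph{Levels.}
Let $R=\lceil2L^2\rceil$. For $0\le\ell\le R$ put $c_\ell=\ell/L$ and $\gamma_\ell=e^{-c_\ell}$, so that $K^{-2}/2\le\gamma_R\le K^{-2}$. For $1\le\ell\le R$ put
\[
\lambda_\ell=\gamma_{\ell-1}-\gamma_\ell,\qquad
\kappa=\sum_{\ell=1}^R\lambda_\ell\sqrt{c_\ell},\qquad
n_\ell=\Big\lceil\frac{K\lambda_\ell}{\kappa\sqrt{c_\ell}}\Big\rceil .
\]
On $[\gamma_\ell,\gamma_{\ell-1}]$ the function $\ln(1/\gamma)$ is within $1/L$ of $c_\ell$. Therefore $\kappa\to\int_0^1\sqrt{\ln(1/\gamma)}\,d\gamma=\sqrt\pi/2$. We also set
\[
\alpha=\frac{(1+\omega)\kappa^2}{2K}=\frac{\pi/8+o(1)}{K},\qquad
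\bar p=\frac{6L}K,\qquad v_0=\frac1{L^2},\qquad \eps=\frac{\bar p}{v_0}.
\]

\paragraph{Patterns.}
A \emph{pattern} is a list of positions, each with a scale $s$, a level $\gamma$ and a size $p$. We use two kinds.
\begin{enumerate}
\item For every sequence of scales $s_1,\dots,s_R$ there is a \emph{mixed} pattern. For each $\ell$ it has $n_\ell$ positions of scale $s_\ell$, level $\gamma_\ell$ and size $\lambda_\ell s_\ell/n_\ell$.
\item For every scale $s$ there is a \emph{pure} pattern. It has $n_0=\lceil K/(3L)\rceil$ positions of scale $s$, level $\gamma_R$ and size $(1-\eps)s/n_0$.
\end{enumerate}
There are $H^R+H=e^{O(L^3)}$ patterns. For large $K$ they have the following properties, where sums range over positions.
\begin{itemize}
\item[(P1)] There are at most $K^2$ positions, and the product of their levels is at least $e^{-K-5L^3}$.
\item[(P2)] Every size is at most $\bar p$, and $\sum p/s\le1$.
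\item[(P3)] A mixed pattern has $\sum p^2/s\le2\alpha$. A pure pattern has $\sum p/s=1-\eps$.
\end{itemize}
For a mixed pattern, (P1) follows from $\sum n_\ell\le K\sqrt L/\kappa+R$ and $\sum n_\ell c_\ell\le K+Rc_R$. Properties (P2) and (P3) follow from $\sum\lambda_\ell\le1$ and $\lambda_\ell/n_\ell\le\kappa\sqrt{c_\ell}/K$. For a pure pattern, use $n_0c_R\le K$ and $s\le2$.

\paragraph{Machines.}
For each pattern, make $\lceil4ne^{K+5L^3}\rceil$ independent trials. A trial draws, independently for each position, a uniformly random job of that position's scale. If the jobs drawn are distinct, we create a machine. On it, each of these jobs has a task whose size is the size of its position, rounded down to a whole number of slots. The rounding lowers the load of a machine by at most $K^{-2}$. A job that receives no task completes at time 0 and may be deleted at the end.

Call a set $A$ of jobs \emph{rich} for a pattern if, for each position, $A$ contains at least a $\gamma$ fraction of the jobs of scale $s$, where $\gamma$ and $s$ belong to that position.

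\begin{lemma}\label{lem:hit}
With positive probability, for every pattern and every set $A$ that is rich for it, some machine of that pattern has all its jobs in $A$.
\end{lemma}
\begin{proof}
Fix the pattern and $A$. Given the earlier draws of a trial, a position of level $\gamma$ draws a new job from $A$ with probability at least $\gamma-K^{-6}\ge\gamma(1-2K^{-4})$. By (P1), the trial creates a machine inside $A$ with probability at least $\frac12e^{-K-5L^3}$. So all trials fail with probability at most $e^{-2n}$. There are only $2^ne^{O(L^3)}$ choices of $A$ and the pattern.
\end{proof}

We fix such an outcome. It has at most $e^{K+O(L^3)}$ machines.

\subsection{The Cost of a Schedule}

\begin{lemma}\label{lem:sound}
In every continuous schedule, the average completion time is at least $1+\omega/2-o(1/K)$.
\end{lemma}
\begin{proof}
Fix a time $t$, and let $A$ be the set of jobs completed by then. Let $F_s$ be the fraction of the jobs of scale $s$ that lie in $A$, and let $F(t)=|A|/n$. A machine with all its jobs in $A$ has load at most $t$. By Lemma~\ref{lem:hit}, every pattern for which $A$ is rich has total size at most $t+K^{-2}$.

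Suppose first that $F_s\ge\gamma_1$ for some $s$. For each $\ell\ge1$, let $s_\ell$ be the largest scale with $F_{s_\ell}\ge\gamma_\ell$. Then $A$ is rich for the mixed pattern of $s_1,\dots,s_R$, so $\sum\lambda_\ell s_\ell\le t+K^{-2}$. Every scale satisfies $F_s\le\gamma_R+\sum_\ell\lambda_\ell\one[s\le s_\ell]$. We average over $s$ and use $\sum\lambda_\ell=1-\gamma_R$ to get
\[
F(t)\le\gamma_R+\sum_\ell\lambda_\ell\frac{s_\ell-1}{\omega}\le K^{-2}+\frac{t-1+2K^{-2}}{\omega}.
\]

Suppose instead that $F_s<\gamma_1$ for all $s$. If $F_s\ge\gamma_R$, then $A$ is rich for the pure pattern of $s$. This gives $(1-\eps)s\le t+K^{-2}$, and hence $s\le t+3\eps$. Therefore
\[
F(t)\le K^{-2}+\gamma_1\frac{(t-1+3\eps)_+}{\omega}.
\]
Since $\gamma_1\le1-1/(2L)$, the last term is at most $(t-1)_+/\omega$ whenever $|t-1|>6\eps L$.

In both cases,
\[
F(t)\le\frac{(t-1)_+}{\omega}+\frac3{\omega K^2}+\frac{3\eps}{\omega}\one\big[|t-1|\le6\eps L\big].
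\]
The average completion time is at least $\int_0^{1+\omega}(1-F(t))\,dt\ge1+\omega/2-O(L^8/K^2)$.
\end{proof}

\subsection{The Cost of the LP}

\begin{lemma}\label{lem:complete}
$\LP/n\le\frac12(1+\omega/2)+(\pi/8+o(1))/K$.
\end{lemma}
\begin{proof}
A job of scale $s$ draws $v$ uniformly from $[0,1]$. Its target completion time $Q$ is
\[
sv+\alpha+\bar p\,\one[v\le v_0],
\]
rounded up to the end of a slot. Then $\E Q\le s/2+\alpha+\bar pv_0+K^{-4}$. Since $\bar pv_0=o(1/K)$ and the average scale is $1+\omega/2+O(K^{-2})$, these targets have the claimed cost. We must find configurations that meet them.

Fix a machine. We first show that, for all $t\ge0$,
\begin{equation}\label{eq:horn}
\sum_j\E\big(p_j-(Q_j-t)_+\big)_+=\sum_j\int_0^{p_j}\Pr[Q_j\le t+\tau]\,d\tau\le t .
\end{equation}
Undoing the rounding of sizes and targets only increases the sum, so we use the unrounded values.

If $t\le v_0/2$, then $t+\tau<v_0$. The event $Q_j\le t+\tau$ then forces $v\le v_0$, and hence $sv\le t$. So the sum is at most $t\sum p/s\le t$.

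If $t>v_0/2$, then $t>\alpha$ and $\Pr[Q_j\le t+\tau]\le(t+\tau-\alpha)/s$. So the sum is at most
\[
\sum\frac ps\Big(t-\alpha+\frac p2\Big).
\]
By (P2) and (P3), this is at most $(t-\alpha)+\alpha$ for a mixed pattern. For a pure pattern it is at most $(1-\eps)t+\bar p/2\le t$. This proves \eqref{eq:horn}.

We now use a flow network, as in Horn's feasibility test \cite{Horn}. For each job $j$ on the machine and each value $q$ of $Q_j$, create a node with supply $p_j\Pr[Q_j=q]$. It may send up to $K^{-4}\Pr[Q_j=q]$ to each slot that ends by time $q$. Each slot absorbs up to $K^{-4}$. Consider any set of slots of total length $t$. The slots before $q$ outside this set have length at least $(q-t)_+$. Hence the supply that must enter the set is at most the left side of \eqref{eq:horn}. By the max-flow min-cut theorem, all supply can be routed.

After normalization, the flow out of the node $(j,q)$ is a vector in $[0,1]$ indexed by the slots before $q$, with integer sum $K^4p_j$. Such a vector is a convex combination of $0/1$ vectors with the same sum. Given $Q_j=q$, let $j$ draw one of these vectors independently on each of its machines. The result is a configuration that completes by $Q_j$, and each slot of each machine has expected use at most one.
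\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Since $\omega\to0$, Lemmas~\ref{lem:sound} and~\ref{lem:complete} give a ratio of at least
\[
\frac{2}{1+(\pi/4+o(1))/K}=2-\frac{\pi/2+o(1)}K .
\]
Given $m$, we can take $K=\ln m-O((\ln\ln m)^3)$ and add unused machines.
\end{proof}

\section{Rounding}

In this section we prove Theorem~\ref{thm:round}. Let the numbers $M_j$ satisfy \eqref{eq:ct}, with $\sum_jw_jM_j\le\LPc$. Put
\[
K=\Big(1+\frac6{\ln\ln k}\Big)\ln k,\qquad L=\ln K,\qquad A=\sqrt{\pi L}.
\]
We assume that $k$ is large. In particular, $K(1-5/L)\ge\ln k$.

\subsection{Random Deadlines}

Draw independent exponential variables $E_j$ of mean one, and set
\[
Z_j=\sqrt{\pi\min(E_j,L)}-\frac\pi4,\qquad D_j=\frac{2M_j}{1+Z_j/K}.
\]
As $\E\sqrt{E_j}=\sqrt\pi/2$, we have $\E Z_j=\pi/4-o(1)$. Therefore
\begin{equation}\label{eq:mean}
\E D_j=\Big(2-\frac{\pi/2-o(1)}K\Big)M_j .
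\end{equation}
Call machine $i$ \emph{overloaded at time $t$} if some nonempty set $S$ of jobs on $i$ has $r(S)+p(S)>t$ and $D_j\le t$ for all $j\in S$.

\begin{lemma}\label{lem:over}
A given machine is overloaded at a given time $t>0$ with probability at most $e^{-K(1-4/L)}$. Moreover, every set $S$ that witnesses the overload contains a job with $2M_j>t$.
\end{lemma}
\begin{proof}
For the jobs on the machine put
\[
a_j=Kp_j/t,\qquad x_j=K(2M_j/t-1),\qquad c_j=(x_j+\pi/4)_+^2/\pi .
\]
Then $D_j\le t$ exactly when $Z_j\ge x_j$. Let $U$ be the set of jobs with $c_j\le L$. A job outside $U$ never has $D_j\le t$. A job in $U$ has $x_j\le A$ and $\Pr[D_j\le t]=e^{-c_j}$. Applying \eqref{eq:ct} to $U$ gives $p(U)\le t(1+A/K)$, that is, $a(U)\le K+A$.

Let $S\subseteq U$ be any set with $r(S)+p(S)>t$. Multiplying \eqref{eq:ct} by $K^2/t^2$ gives
\begin{equation}\label{eq:witness}
\sum_{j\in S}a_jx_j\ \ge\ \sum_{j\in S}a_j^2+\frac{Kr(S)}t\,a(S).
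\end{equation}
So some $x_j$ with $j\in S$ is positive, which proves the second claim. Also $Kr(S)/t\le A$, and hence $a(S)\ge K-A$. It follows that an overload forces
\[
X:=\sum_{j\in U}a_j\one[D_j>t]\le2A .
\]
Define $f_j(z)=-\ln\big(e^{-c_j}+(1-e^{-c_j})e^{-z}\big)$. Markov's inequality for $e^{-\sqrt KX}$ yields
\begin{equation}\label{eq:markov}
\Pr[X\le2A]\le\exp\Big(2A\sqrt K-\sum_{j\in U}f_j(\sqrt Ka_j)\Big).
\end{equation}

To bound the sum, put $\phi_j=\frac4\pi a_j(x_j+\frac\pi4-a_j)$. Maximizing over $a_j$ shows that $\phi_j\le c_j$. Dropping the quadratic term shows that $\phi_j\le3a_j\sqrt{c_j}$. We claim that
\begin{equation}\label{eq:f}
f_j(\sqrt Ka_j)\ge\phi_j-3a_j/L\qquad\text{for all }j\in U.
\end{equation}
The function $f_j$ is concave and nondecreasing, $f_j(0)=0$, and $f_j(2L)\ge c_j-e^{c_j-2L}\ge c_j-1/K$. There are three cases.
\begin{itemize}
\item If $c_j\le L^{-2}$, the right side of \eqref{eq:f} is at most zero.
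\item If $\sqrt Ka_j\ge2L$, the left side is at least $c_j-1/K\ge\phi_j-3a_j/L$.
\item Otherwise, by concavity, the left side is at least $\frac{\sqrt Ka_j}{2L}(L^{-2}-K^{-1})\ge3a_j\sqrt L\ge\phi_j$.
\end{itemize}

If no set $S\subseteq U$ has $r(S)+p(S)>t$, an overload is impossible. Otherwise fix one such set, which does not depend on the random choices. By \eqref{eq:witness}, $\sum_{j\in S}\phi_j\ge a(S)$. Since every $f_j$ is nonnegative, \eqref{eq:f} shows that the sum in \eqref{eq:markov} is at least $(1-3/L)(K-A)$. The lemma follows because $A+2A\sqrt K\le K/L$.
\end{proof}

\subsection{Finding a Schedule}

Call the integer powers of $1+K^{-2}$ \emph{grid points}. We \emph{reset} job $j$ if one of its machines is overloaded at a grid point $t$ with $D_j\le t<2M_j$. The final deadline $C_j^*$ is $2M_j$ if $j$ is reset and $D_j$ otherwise, in both cases rounded up to a grid point. Note that $C^*_j\ge D_j$. An overload can be tested in polynomial time by trying each value of $r(S)$.

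\begin{proof}[Proof of Theorem~\ref{thm:round}]
We always have $D_j\ge2M_j/(1+A/K)$, so at most $K^2$ grid points can cause $j$ to be reset. By Lemma~\ref{lem:over}, $j$ is reset with probability at most
\[
kK^2e^{-K(1-4/L)}\le K^2e^{-K/L}=o(1/K).
\]
Hence \eqref{eq:mean} also holds for $\E C_j^*$.

Run preemptive earliest-deadline-first on every machine. This meets all deadlines provided that $r(S)+p(S)\le\max_{j\in S}C_j^*$ for each set $S$ of jobs on a machine \cite{Horn}. Suppose that some $S$ violates this, and let $t=\max_{j\in S}C^*_j$. Then $S$ witnesses an overload at the grid point $t$. By Lemma~\ref{lem:over}, some $j\in S$ has $D_j\le t<2M_j$. This job was reset, so $C_j^*>t$, a contradiction.

Because the data are integers, the schedule switches tasks only at integer times. Without release times it never preempts.
\end{proof}

\section{Extension to General Co-flows}

In this section we prove Theorem~\ref{thm:switch}. Fix
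\[
\theta=10^{-6},\qquad\kappa=8\theta,\qquad\eps=\kappa^2 .
\]
Let $\delta\le\eps$ be a rational number of order $1/\ln k$, with a sufficiently small absolute constant.

\subsection{Solving the LP}

We need only densities $x_e$ and numbers $M_j$ that satisfy \eqref{eq:cap} and \eqref{eq:own}. Let $\eta=\theta\delta/4$. We show how to find them with value at most $(1+2\eta)\LPc$.

Start from any solution as in Section~\ref{sec:lp}. Let $P$ be the total demand and $r$ the last release time. A port is more than half busy for at most $2P$ units of time. So for each flow, there are at least $2P$ units of time in $[r,r+6P]$ when both its ports are at most half busy. One flow at a time, move all work done after $r+6P$ into these times. No $b_e$ increases.

Next cut the horizon at the release times and at the points $\eta(1+\eta)^h$ for $h\ge0$, and average each $x_e$ over each piece. This preserves \eqref{eq:cap} and raises $b_e$ by at most $\eta(1+b_e)\le2\eta M_j$. Multiplying each $M_j$ by $1+2\eta$ restores \eqref{eq:own}.

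Thus it suffices to optimize over piecewise constant densities, which is an LP with polynomially many variables. To separate \eqref{eq:own}, it is enough to test the prefixes in increasing order of $M_j-b_e$ \cite{Que}. Fix an optimal solution.

\subsection{Choosing the Deadlines}

Average the stretched schedules of \cite{IP} over their parameter $\lambda$, which has density $2\lambda$. That is, define
\[
y_e(t)=\int_0^12\lambda\,x_e(\lambda t)\,d\lambda=\frac2{t^2}\int_0^tu\,x_e(u)\,du,\qquad Y_e(t)=\int_0^ty_e(u)\,du .
\]
Then $Y_e(t)=\int(2-2u/t)_+\,x_e(u)\,du$, and we have
\begin{equation}\label{eq:y}
\sum_{e\text{ at }i}d_ey_e(t)\le1,\qquad y_e(t)\le2/t,\qquad Y_e(t)\ge2-2b_e/t .
\end{equation}

Call a flow $e$ of job $j$ \emph{critical} if $b_e>(1-2\delta)M_j$. By \eqref{eq:own}, the critical flows of $j$ have demand at most $4\delta M_j$ at each port. Also by \eqref{eq:own}, all flows of $j$ have demand at most $2M_j$ at each port. So the demands of $j$, summed over all input and output ports, are at most $4kM_j$.

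Put $D_e=2M_j$ for a critical flow and $D_e=2(1-2\delta)M_j$ for any other flow. In both cases $D_e\ge2b_e$. Let $N_i(t)$ be the demand of the flows at port $i$ with $D_e\le t$. These flows have $Y_e(t)\ge1$, so \eqref{eq:y} gives $N_i(t)\le t$. The \emph{grid points} are now the integer powers of $1+\delta/2$. Let $s_e$ be the largest grid point that is at most $\eps D_e/2$.

We will split the jobs into two groups that are balanced at every port. The tool is a variant of Harvey's discrepancy bound \cite{Har}, and we prove it by his method.

\begin{lemma}\label{lem:disc}
Let a matrix have entries in $[0,a]$, row sums at most 1, and column sums at most $\Lambda$, where $\Lambda\ge a$. Suppose that $a\ln\big(2400\Lambda/(a\eps^2)\big)\le\eps^2/25$. Then in expected polynomial time one can sign the columns so that each signed row sum has absolute value at most $\eps$.
\end{lemma}
\begin{proof}
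Put $\rho=\eps/5$ and $z=\rho^2/a$, so that $e^z\ge96\Lambda/(a\rho^2)$ and $z\ge4$. Choose the signs at random. For a row and an integer $\ell\ge0$, consider the entries in $(a2^{-\ell-1},a2^{-\ell}]$. Say there are $q\ge1$ of them, with sum $\mu$. The bad event is that their signed sum exceeds $\rho(\mu+2^{-\ell/2})$ in absolute value. By Hoeffding's inequality, it has probability at most
\[
2\exp\Big(-\frac{\rho^2(\mu+2^{-\ell/2})^2}{2a2^{-\ell}\mu}\Big)\le\xi_\ell\,e^{-\rho^2q/4},
\qquad\text{where }\xi_\ell=2e^{-z2^{\ell/2}}\le\tfrac12 .
\]
Give this event the weight $\xi_\ell$. The events that involve a given column have total weight at most
\[
\sum_{\ell\ge0}2^{\ell+1}(\Lambda/a)\,\xi_\ell\le12(\Lambda/a)e^{-z}\le\rho^2/8 .
\]
So the product of $1-\xi$ over the neighbors of our event is at least $e^{-\rho^2q/4}$. This is the condition of the Lov\'asz local lemma, and the algorithm of Moser and Tardos \cite{MT} avoids all bad events. Summing over $\ell$ bounds each row by $5\rho$.
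\end{proof}

Split each non-critical flow into two equal halves with the same density, and give them the signs $+1$ and $-1$. The critical flows of job $j$ all receive one sign $\sigma_j$. Write $\sigma_e$ for the sign of flow $e$. We want, for each port $i$ and each grid point $t$,
\begin{equation}\label{eq:bal}
\Big|\sum_{e\text{ at }i:\ s_e\le t}\sigma_ed_ey_e(t)\Big|\le\eps,
\qquad
\Big|\sum_{e\text{ at }i:\ D_e\le t}\sigma_ed_e/t\Big|\le\eps .
\end{equation}
Only the polynomially many grid points between $\min s_e$ and $2\max D_e$ are needed. The non-critical halves cancel, so these sums are the rows of a matrix with one column per job. Its row sums are at most 1. Critical flows have $s_e\ge\eps M_j/2$, so by \eqref{eq:y} its entries are at most $16\delta/\eps$. The sum of $1/t$ over grid points $t\ge s_e$ is at most $3/(\delta s_e)$, so its column sums are at most $72k/(\eps\delta)$. By the choice of $\delta$, Lemma~\ref{lem:disc} gives \eqref{eq:bal}.

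Call a job or a flow \emph{fast} if its sign is $+1$, and \emph{slow} otherwise. By flipping all signs if necessary, we may assume that the fast jobs carry at least half of $\sum_jw_jM_j$. Set
\[
T_e=\begin{cases}(1-\delta+\theta\delta)D_e&\text{if $e$ is fast},\\(1+\delta-3\theta\delta)D_e&\text{if $e$ is slow}.\end{cases}
\]
Define the deadline $C_j^*$ by the same formula, using $2M_j$ and the sign of $j$. Every flow of $j$ has $T_e\le C_j^*$. For the non-critical flows this holds because $(1+\delta)(1-2\delta)\le1-\delta$. Moreover,
\begin{equation}\label{eq:cost}
\sum_jw_jC_j^*\le2(1-\theta\delta)(1+2\eta)\LPc\le(2-\theta\delta)\LPc .
\end{equation}

\subsection{The Witness Schedule}

\begin{lemma}\label{lem:witness}
Some continuous schedule finishes every flow $e$ by time $T_e$.
\end{lemma}
\begin{proof}
We give rates as fractions of $d_e$ per unit of time. Until time $T_e$, flow $e$ asks for the sum of three rates:
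\begin{enumerate}
\item a \emph{main} rate $\big(1+\sigma_e\delta\one[t\ge s_e]\big)y_e(t)$;
\item a \emph{replay} rate $\delta\eps\,y_e(\eps t)$;
\item if $e$ is slow, a \emph{recovery} rate $\kappa/D_e$ during $[D_e,(1+\delta/2)D_e]$.
\end{enumerate}
All three respect the release time. We show that they provide slightly more work than is needed, and that removing the excess at the ports costs less than this surplus.

\emph{The work requested.} Since $\eps T_e\ge s_e$, the replay rate provides at least $\delta Y_e(s_e)$. By \eqref{eq:y}, a fast flow therefore asks for at least $(1+\delta)(2-D_e/T_e)$ in total. A slow flow asks for at least $(1-\delta)(2-D_e/T_e)+4\theta\delta$. Both amounts are at least
\begin{equation}\label{eq:surplus}
1+\theta\delta-4\delta^2 .
\end{equation}

\emph{The excess at a port.} Fix a port $i$, and let sums range over its flows. Let $G(t)$ be the total recovery rate at the port, and let $\Phi(t)$ be the sum of $d_ey_e(t)$ over the fast flows with $T_e<t$.

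Let $t'$ be the last grid point that is at most $t$. The condition $s_e\le t$ is the same as $s_e\le t'$. By \eqref{eq:cap}, the times in $[t',t]$ contribute at most $1-(t'/t)^2\le\delta$ to $\sum d_ey_e(t)$. So the first sum in \eqref{eq:bal} is at most $\eps+\delta$ at every time $t$. The main rates thus total at most $1+\delta(\eps+\delta)-\Phi(t)$, and the replay rates total at most $\delta\eps$. Let $h_i(t)\ge0$ be the amount by which the whole request exceeds 1. Then
\[
h_i(t)\le3\delta\eps+\big(G(t)-\Phi(t)\big)_+ .
\]

Put $\nu=N_i(t)/t\le1$, so that $G(t)\le2\kappa\nu$. Suppose that $\nu\ge288\kappa$, and let $t''$ be the first grid point that is at least $t$. The fast flows with $D_e\le t''$ have $T_e<t$. By \eqref{eq:bal}, their demand is at least $N_i(t)/2-\eps t\ge\nu t/4$. Each of them has $b_e\le t''/2\le2t/3$, so at least a third of $x_e$ lies in $[0,t]$. In the LP solution, these flows therefore receive at least $\nu t/12$ units of work in $[0,t]$, at total rate at most one. Hence
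\[
\Phi(t)\ge\frac2{t^2}\int_0^{\nu t/12}u\,du=\frac{\nu^2}{144}\ge2\kappa\nu\ge G(t).
\]
So $G(t)>\Phi(t)$ only if $N_i(t)<288\kappa t$. At any such time, $\int_0^tG\le\frac{\kappa\delta}2N_i(t)\le144\delta\eps t$. It follows that
\begin{equation}\label{eq:cum}
\int_0^th_i(u)\,du\le\beta t\quad\text{for all }t,\qquad\text{where }\beta=147\delta\eps .
\end{equation}

\emph{Removing the excess.} Multiply the main rate of each flow between ports $i$ and $o$ by $(1-2h_i(t)-2h_o(t))_+$. The replay and recovery rates at a port total at most $\delta\eps+2\kappa<1/2$. So if $0<h_i(t)\le1/2$, the main rates at $i$ total at least $1/2$, and we remove at least $h_i(t)$. If $h_i(t)>1/2$, we remove them entirely. All capacities are now respected.

Integration by parts and \eqref{eq:cum} give $\int_u^\infty2u\,t^{-2}h_i(t)\,dt\le4\beta$ for every $u>0$. Averaging over $u$ with density $x_e$ gives $\int y_eh_i\le4\beta$. Hence flow $e$ loses a fraction of at most
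\[
16(1+\delta)\beta\le2500\,\delta\eps=0.16\,\theta\delta
\]
of its demand. By \eqref{eq:surplus}, it still finishes by $T_e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:switch}]
By Lemma~\ref{lem:witness}, the deadlines $C_j^*$ can be met. By averaging, they can be met with rates that are constant between consecutive release times and deadlines. An LP of polynomial size finds such rates, and \eqref{eq:cost} bounds the cost.
\end{proof}

\subsection{Integral Schedules}

The block method of \cite{RS} turns these deadlines into an integral schedule with a small additive loss.

\begin{corollary}\label{cor:slots}
In the setting of Theorem~\ref{thm:switch}, suppose that demands and release times are polynomially bounded. Then one can find in expected polynomial time an integral schedule of cost at most $\big(2-\frac{c}{2\ln k}\big)\LPc+O(\log k)\sum_jw_j$.
\end{corollary}
\begin{proof}
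We use the following consequence of \cite[Theorem 4]{CFK}. Suppose that the edges of a bipartite multigraph are assigned fractionally to allowed blocks, within integer capacities for each vertex and block. Then in polynomial time they can be assigned integrally to allowed blocks, exceeding each capacity by at most one.

Let $B=\lceil(4/c)\ln k\rceil$. Delay the continuous schedule by $B$ and cut time into blocks of length $B$. Job $j$ now uses only blocks that begin after $r_j$ and have index at most $C_j^*/B+2$. Assign its packets integrally to such blocks. Each block then has maximum degree at most $B+1$, so by K\H{o}nig's theorem it fits in $B+1$ slots. Give every block exactly $B+1$ slots, in order. Release times are respected, and job $j$ completes by time $(1+1/B)C_j^*+2(B+1)$.
\end{proof}

\end{document}
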